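# Proximal Network Slimming Attains the Optimal Sparsity–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network slimming (NS) prunes a convolutional neural network (CNN) by training it with an $\ell_1$ penalty on the scaling factors of its channels. Its proximal variant is meant to deliver a sparse, accurate network in one round of training. However, the known guarantee, convergence of the full-batch iteration to a critical point, bounds neither sparsity nor accuracy. We bound both for the stochastic iteration with weight decay, provided that the regularization parameter is raised slowly from zero. From any initial width, at most $n$ channels remain after polynomially many steps. Without fine tuning, the training objective of the pruned network exceeds the initial one by $O(1/n)$. For a class of deep batch-normalized residual networks of bounded norm, the constant is independent of width, depth, dimension, and sample size. Under our assumptions, no method can improve the order $1/n$. With one hidden layer, the iteration matches, up to a logarithmic factor, every polynomial compression rate achievable with bounded weights. Lastly, we exhibit a problem on which every constant regularization parameter fails.

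## 1 Introduction

Accurate CNNs are usually trained with many more channels than they need for inference. Channel pruning removes the surplus and leaves a smaller dense model. The basic question about a pruning method is its trade-off: how much accuracy is lost if only $n$ channels are kept?

NS [12] lets training select the channels, by penalizing the $\ell_1$ norm of the batch normalization (BN) scaling factors. Bui et al. [3] replaced its subgradient step by a proximal splitting, with the aim of making thresholds and fine tuning unnecessary. They support this aim with experiments, and they prove that bounded full-batch iterates converge to a critical point. A critical point, however, may keep every channel or none. The methods with proven trade-offs work differently: they sample or greedily select channels of a network that is already trained.

In this paper, we prove that penalized training itself achieves the optimal trade-off. We keep the updates of [3], include weight decay, and let the regularization parameter grow linearly from zero. Our results are as follows.

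- With high probability, polynomially many stochastic steps reduce the network to $n$ channels and raise the objective by at most $2000KB^2/n$ (Theorem 1). Here $B$ controls the squared norm of the weights and $K$ is a curvature of the loss. The initial width does not enter the bound.
- For deep residual networks, the excess is $O(1/n)$ with softplus and $O(n^{-1/2})$ with ReLU (Corollary 1).
- For one hidden layer, the compression exponent is the best possible for the given features and data distribution (Theorem 3).
- The order $1/n$ is sharp, and the result fails for a constant regularization parameter (Theorem 4).

To our knowledge, this is the first width-independent sparsity–accuracy guarantee for the iterates of NS.

## 2 Related Works

One line of work constructs small networks directly. Maurey's sampling argument, used by Barron [1], gives squared error $O(1/n)$ with $n$ neurons. Makovoz [13] and Siegel and Xu [17] obtained faster rates for regular features, together with lower bounds by counting. Li and Siegel [10] bounded the error of the orthogonal greedy algorithm by entropy numbers. Liebenwein et al. [11] pruned deep networks by sampling. Ye et al. [20,21] pruned by greedy selection, reaching an exponential rate whose exponent depends on the given network. Wang et al. [19] compressed analytic networks to width $O(\log^d(1/\varepsilon))$ in input dimension $d$. Thus the existence of small networks is known. Our contribution is that the NS iteration finds them, in all layers at once and with no separate selection procedure.

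Another line of work studies sparse penalties. Penalizing the factors of a product can induce a concave penalty on the product; see Hoff [7] and, for channel pruning, Duersch et al. [5]. Pieper and Petrosyan [16] proved that local solutions of shallow problems with concave penalties have finite support and fit the data. Their notion of local solution requires stability under the insertion of arbitrary new neurons. Nakhleh and Nowak [14] characterized global minimizers of $\ell_p$ objectives. Dinh and Xin [4] analyzed relaxed splitting for a one-filter model with Gaussian data. These works give no rate relating loss to channel count along training.

We borrow two further ideas. Raising a penalty gradually is an established heuristic [18]. Our treatment of saddle points adapts arguments of Pemantle [15], Ge et al. [6], and Jin et al. [9] to a nonsmooth objective that changes over time.

## 3 Proposed Algorithm

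In this section, we describe the channel model and the algorithm, which we call ramped proximal NS.

### 3.1 Batch Normalization Layer

Let $\mathcal N(z)=(z-\operatorname{mean}z)/\sqrt{\operatorname{var}z+\epsilon_0}$, where the statistics are taken over a mini-batch and $\epsilon_0>0$. A channel $j$ with input $z_j$ and outgoing filter $V_j$ contributes $V_j*\sigma(\gamma_j'\mathcal N(z_j)+b_j)$ to the next layer. Write $(\gamma_j',b_j)=\gamma_j(\cos\vartheta_j,\sin\vartheta_j)$ with $\gamma_j\ge0$. When $\sigma$ is ReLU, the contribution equals

$$\gamma_jV_j*\sigma\big(\cos\vartheta_j\,\mathcal N(z_j)+\sin\vartheta_j\big).\tag{1}$$

We take $\gamma_j$ as the scaling factor and allow it either sign. Scaling factors that multiply the whole channel are also used in [8,22].

What matters in (1) is that $\gamma_j$ and $V_j$ act through their product. We therefore consider any network with $m$ channels, parameters $\theta=(\gamma,V,W)$, and loss

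$$\tilde{\mathcal L}(\theta)=\Lambda(U_1,\dots,U_m;V_0,W),\qquad U_j=\gamma_jV_j,\tag{2}$$

with $\Lambda\in C^3$. Here $V=(V_0,V_1,\dots,V_m)$. The block $V_0$ holds any other weights subject to weight decay, and $W$ holds the rest. The usual BN parameters $(\gamma_j',b_j)$ are treated in Theorem 2.

### 3.2 Numerical Optimization

With weight decay $\mu>0$, the training objective is

$$J(\theta)=\tilde{\mathcal L}(\theta)+\frac\mu2\big(\|\gamma\|^2+\|V\|^2\big).$$

Following [3], we introduce $\xi\in\mathbb R^m$, write $Z=(\theta,\xi)$, and set

$$f(Z)=J(\theta)+\frac\beta2\|\gamma-\xi\|^2,\qquad F_\lambda(Z)=f(Z)+\lambda\|\xi\|_1 .$$

A channel is *active* if $\xi_j\ne0$. The *pruned network* $\hat\theta$ is obtained by setting $\gamma_j=0$ and $V_j=0$ in every inactive channel. Let $\mathcal S(x,c)_j=\operatorname{sign}(x_j)\max\{|x_j|-c,0\}$.

**Algorithm 1** (Ramped proximal NS).

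*Input:* $\alpha,\beta,\mu>0$ and initial weights $\theta^0$. Set $\xi^0=\gamma^0$. For $t=0,1,\dots$:

1. Set $\lambda_t=\alpha^{-7/4}t$ and draw a stochastic gradient $g^t=\nabla J(\theta^t)+e^t$.
2. $(V^{t+1},W^{t+1})=(V^t,W^t)-\frac1\alpha(g^t_V,g^t_W)$.
3. $\gamma^{t+1}=\dfrac{\alpha\gamma^t+\beta\xi^t-g^t_\gamma}{\alpha+\beta}$.
4. $\xi^{t+1}=\mathcal S\Big(\dfrac{\alpha\xi^t+\beta\gamma^{t+1}}{\alpha+\beta},\dfrac{\lambda_t}{\alpha+\beta}\Big)$.

*Output for a budget of $n$ channels:* $\hat\theta^{T_n}$, where $T_n=\min\{t:\|\xi^t\|_0\le n\}$.

Steps 2–4 are the updates of [3], which derive from PALM [2].

## 4 Convergence Analysis

We first give the definition and assumptions that the main theorem needs. Fix $B>0$ with $J(\theta^0)\le\mu B$, and let

$$\Omega=\{\theta:\|\gamma\|^2+\|V\|^2\le8B\}.$$

**Definition 1.** The *$k$-channel curvature* $K_k$ is the least $K\ge0$ with the following property. Take any $\theta\in\Omega$, any $k$ distinct channels, and one nonzero direction in the variable $U_j$ of each. Then the span of these directions contains some $u\neq0$ with $\nabla_U^2\Lambda[u,u]\le K\|u\|^2$ at $\theta$.

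Thus $K_1$ bounds the curvature in a single channel, and $K_1\ge K_2\ge\cdots$. The sequence decays when channels are nearly linearly dependent.

**Assumption 1.** There are $M\ge1$ and $G>0$ such that

- a) $\tilde{\mathcal L}$ is nonnegative and $C^3$, and its first three derivatives have norm at most $M$ on $\Omega$.
- b) $\|\nabla_{U_j}\Lambda\|\le G$ for every $j$ and every $\theta\in\Omega$.
- c) Whenever $\theta^t\in\Omega$, we have $\mathbb E_te^t=0$, $\|e^t\|\le M$, and $\mathbb E_t\langle v,e^t\rangle^2\ge\|v\|^2/M^2$ for all $v$. Here $\mathbb E_t$ conditions on the history before $e^t$ is drawn.

**Remark 1.** We assume neither convexity, nor the Kurdyka–Łojasiewicz property, nor bounded iterates. The constant $M$ may grow with the network, since in Theorem 1 it affects only the step size. Part (c) holds for bounded unbiased mini-batch gradients, at any batch size, once an independent vector uniform on a small sphere is added. Some such noise is needed, because identical channels would otherwise stay identical.

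**Theorem 1.** *Suppose that Assumption 1 holds and $\beta\mu\ge G^2$. Let $1\le n\le m$ and $K>0$ satisfy $K\ge K_{\lceil n/2\rceil}$ and $n\ge2000KB/\mu$. Let $p\in(0,1)$, and let $P\ge2$ bound $m,M,G,1/p$, and $B^{\pm1},K^{\pm1},\mu^{\pm1},\beta^{\pm1}$.*

*There is an absolute constant $C$ such that, if $\alpha\ge P^C$, then with probability at least $1-p$ we have $T_n\le\alpha^2$ and*

$$J(\hat\theta^{T_n})\le\min_{s\le T_n}F_{\lambda_s}(Z^s)+\frac{2000KB^2}{n}\le J(\theta^0)+\frac{2000KB^2}{n}.\tag{3}$$

The first inequality compares the output with the best earlier iterate, so it also applies to training from scratch. The iteration does not depend on $n$, so by a union bound one run serves all admissible budgets.

The idea is that the two penalties together make the cost of a channel concave in its size. A channel with $|\gamma_j|^3\ll\lambda/K$ is then unstable, and noise makes it grow or vanish. Hence $\|\xi\|_1\lesssim B(K/\lambda)^{1/3}$ at most times. Raising $\lambda$ costs $\int\|\xi\|_1\,d\lambda$. This integral converges at $\lambda=0$, which is why the initial width drops out.

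A slower rate holds without the product structure.

**Theorem 2.** *Drop (2) and Assumption 1(b). Suppose instead that, for each $j\ge1$, the loss does not depend on $V_j$ when $\gamma_j=0$, nor on $\gamma_j$ when $V_j=0$. Put $G=M$ and $K=M(1+M/\mu)^3$. If $\beta\mu\ge G^2$ and $400K^2B/\mu^2\le n\le m$, then the conclusion of Theorem 1 holds with $20KB^{3/2}/\sqrt n$ in place of $2000KB^2/n$.*

Theorem 2 covers the usual BN parameters with any smooth activation, when each penalized channel feeds only a dense or circularly padded convolutional layer followed by BN. Indeed, a channel with zero scaling factor outputs a constant, which the next BN removes.

All proofs are given in the appendix.

## 5 Applications and Comparisons

### 5.1 Deep Residual Networks

Give a mini-batch feature map the norm equal to the largest Euclidean length of its channel vector over samples and pixels. Partition the channels into nonempty blocks $\mathcal C_1,\dots,\mathcal C_L$. For inputs with $\|x_0\|\le1$, let

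$$x_l=A_lx_{l-1}+\sum_{j\in\mathcal C_l}\gamma_jV_j*\sigma\big(\cos\vartheta_j\,\mathcal N(\bar w_j*x_{l-1})+\sin\vartheta_j\big),\qquad\bar w_j=\frac{w_j}{\sqrt{1+\|w_j\|^2}}.\tag{4}$$

Each $A_l$ is a fixed linear map of norm at most one, such as the identity, average pooling, or zero. Filters have at most $Q$ spatial positions, and $W=(w_j,\vartheta_j)_j$ is trained. The loss is the cross-entropy of the spatial mean of $x_L$, averaged over samples and mini-batches. The stochastic gradient is a mini-batch gradient plus an independent uniform vector of length $\varsigma\in(0,1]$. Let $\sigma_c(u)=c^{-1}\log(1+e^{cu})$.

**Corollary 1.** *Let $J(\theta^0)\le\mu B/2$. There is a constant $C_0$, depending only on $B,\mu,Q,\epsilon_0$, with the following property. Let $n,\beta\ge C_0$, and let $\alpha$ exceed a polynomial in $\beta$, $1/\varsigma$, $1/p$, and the number of parameters. Then, with probability at least $1-p$, we have $T_n\le\alpha^2$ and:*

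- *a) For $\sigma=\sigma_1$, $J(\hat\theta^{T_n})\le J(\theta^0)+C_0/n$.*
- *b) For ReLU, if $\sigma_{\sqrt n}$ is used during training, then $J(\hat\theta^{T_n})\le J(\theta^0)+C_0/\sqrt n$. Both sides are evaluated with ReLU.*

The budget $n$ counts the channels of all blocks together. The algorithm decides how to allocate them.

### 5.2 Comparison with Arbitrary Compression Methods

Let $\nu$ be a data distribution. Let $\phi:\mathbb R^d\to L^2(\nu)$ be $C^3$ with bounded derivatives and $\|\phi(w)\|\le1$. Assume that, for some $A\ge1$ and all $u\in(0,1]$, its image contains a $u$-net of size at most $(A/u)^d$. This holds when $\phi$ is Lipschitz in the normalized weight $\bar w$.

Let $\mathcal H_n(R)$ consist of the networks $\sum_{j\le n}U_j\phi(w_j)$ with $\sum_j|U_j|\le R$, and let $\mathcal H=\bigcup_m\mathcal H_m(1)$. The quantity

$$E_n(R)=\sup_{h\in\mathcal H}\ \inf_{h'\in\mathcal H_n(R)}\|h-h'\|$$

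is the best worst-case compression error, even for methods with unlimited computation that may create new neurons.

To compress $h=\sum_{j\le m}U_j\phi(w_j)\in\mathcal H_m(1)$, we start Algorithm 1 at $h$ with $|\gamma_j|=|V_j|=|U_j|^{1/2}$. We use the loss $\frac12\|\sum_j\gamma_jV_j\phi(w_j)-h\|^2$, and noise satisfying Assumption 1(c) with $M$ polynomial in $m$.

**Theorem 3.** *Suppose that $E_n(R)=O(n^{-a})$ for some $R\ge1$ and $a>0$. There is a constant $C_1$ such that the following holds for all $n\ge2$, $m$, and $h\in\mathcal H_m(1)$. Take $\mu=C_1(\log n/n)^{2a}$, $\beta=25/\mu$, and $\alpha$ above a polynomial in $m,n,1/p$. With probability at least $1-p$, within $\alpha^2$ steps the algorithm returns $\hat h\in\mathcal H_n(2)$ with*

$$\|\hat h-h\|\le2\sqrt{C_1}\,(\log n/n)^a .$$

### 5.3 Comparison with a Constant Regularization Parameter

Let $\ell(u)=\sqrt{1+u^2}-1$ and $\mu=3/5$. Take two groups of channels $I,I'$ with $|I|=m_0^3$ and $|I'|=m_0$, scalar weights $V_j$, and

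$$\Lambda=\ell\Big(\sum_IU_j-\tfrac74\Big)+\ell\Big(\sum_{I'}U_j-\tfrac74\Big)+\frac12\sum_{I'}U_j^2 .$$

Let $\bar\theta$ have $\gamma_j=V_j=|I|^{-1/2}$ on $I$ and $\gamma_j=V_j=|I'|^{-1/2}$ on $I'$. Theorem 1 applies near $\bar\theta$ with $B=4$, $G=17$, $K=2$, and any $\beta\ge500$, for every $m_0$.

**Theorem 4.**

- *a) If $1\le n\le m_0/20$, every $\theta$ with at most $n$ nonzero channels has $J(\theta)\ge J(\bar\theta)+1/(40n)$.*
- *b) Let $\beta\ge500$ and $m_0\ge50\beta$. For all sufficiently large $\alpha$ and all $\theta^0$ in a neighborhood of $\bar\theta$, the following holds for every constant $\lambda\ge0$. If Algorithm 1 is run with exact gradients and $\lambda_t\equiv\lambda$, then every iterate with $\|\xi^t\|_0\le m_0/(50\beta)$ has $J(\hat\theta^t)\ge J(\bar\theta)+1/40$.*

To keep the excess below $1/40$, the iteration analyzed in [3] thus needs on the order of $m^{1/3}$ channels or more, however $\lambda$ is tuned. The ramped iteration needs a bounded number.

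## 6 Conclusion

We proved that one run of proximal NS with a slowly growing penalty yields a sparse, accurate network, at a rate that cannot be improved in general. No fine tuning is used.

The guarantee concerns the regularized training objective, and the analysis omits momentum. The polynomial running time has a large degree, and our bound on $C_0$ grows very fast with $B$ and $1/\epsilon_0$. Extending the result to practical step sizes and to unsmoothed ReLU training remains open.

## A Appendix

We use three standard inequalities.

- **Kolmogorov.** A martingale in Euclidean space with $S_0=0$ satisfies $\mathbb P(\max_{i\le N}\|S_i\|>u)\le\mathbb E\|S_N\|^2/u^2$.
- **Azuma.** If it is real with increments bounded by constants $c_i$, then $\mathbb P(|S_N|>u)\le2\exp(-u^2/(2\sum c_i^2))$. Integrating gives $\mathbb ES_N^4\le16(\sum c_i^2)^2$.
- **Paley–Zygmund.** $\mathbb P(X^2\ge\frac12\mathbb EX^2)\ge(\mathbb EX^2)^2/(4\mathbb EX^4)$.

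By (2) and Assumption 1(b), on $\Omega$ we have

$$|\partial_{\gamma_j}\tilde{\mathcal L}|\le G\|V_j\|,\qquad\|\nabla_{V_j}\tilde{\mathcal L}\|\le G|\gamma_j|.\tag{5}$$

Set

$$k=\lceil n/2\rceil,\qquad\Delta=\frac{KB^2}n,\qquad\tau_*=\sqrt{4B/k},\qquad\lambda_*=16K\tau_*^3,$$

$$\tau(\lambda)=\min\{(\lambda/16K)^{1/3},\tau_*\},\qquad L_1=2\sqrt{mB}\,(1+\sqrt{\mu/\beta}),$$

$$\lambda_-=\min\{\Delta/L_1,\lambda_*\},\qquad\lambda_+=\tfrac54\lambda_*,\qquad\kappa=\frac{\lambda_-^2}{64\beta B}.$$

If $F_\lambda(Z)\le2\mu B$, then

$$\|\gamma\|^2+\|V\|^2\le4B,\qquad\|\gamma-\xi\|^2\le4\mu B/\beta,\qquad\|\xi\|_1\le L_1.\tag{6}$$

Through the proof of Theorem 2, $O(\cdot)$ hides a factor $P^{C'}$ with $C'$ absolute. The constants just defined and their reciprocals are $O(1)$. We first choose a tolerance $\varepsilon$ as a small fixed power of $1/P$. We then take the exponent in $\alpha\ge P^C$ large enough for each estimate below.

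**Lemma 1 (Pruning).** *If $\theta\in\Omega$ and $\lambda\ge0$, then $J(\hat\theta)\le F_\lambda(Z)$.*

*Proof.* Move the inactive $\gamma_j$ linearly to zero, and then the inactive $V_j$. The path stays in $\Omega$. By (5) and $G^2\le\beta\mu$, the loss increases by at most

$$G\sum_{\xi_j=0}|\gamma_j|\|V_j\|\le\sum_{\xi_j=0}\Big(\frac\beta2\gamma_j^2+\frac\mu2\|V_j\|^2\Big).$$

The first terms sum to at most $\frac\beta2\|\gamma-\xi\|^2$. The second terms are recovered from the weight decay. ∎

Call $Z$ *$\varepsilon$-critical* for $\lambda$ if $\operatorname{dist}(0,\partial F_\lambda(Z))\le\varepsilon$. Let $H(Z)$ be the Hessian of $f$ with respect to $\theta$ and the active coordinates of $\xi$.

**Lemma 2 (Nearly critical points).** *There is $\varepsilon>0$ with $1/\varepsilon=O(1)$ such that the following holds. Let $\lambda\in[\lambda_-,\lambda_+]$, and let $Z$ be $\varepsilon$-critical with $F_\lambda(Z)\le2\mu B$.*

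- *a) Inactive channels satisfy $\beta|\gamma_j|\le\lambda/2$. Active channels satisfy $\mu\lambda/(2\beta^2)\le|\xi_j|\le|\gamma_j|$ and $|\gamma_j|\ge\lambda/(2\beta)$.*
- *b) If at least $k$ active channels have $|\gamma_j|\le\tau(\lambda)$, then $H(Z)$ has an eigenvalue at most $-\kappa$.*

*Proof.* The constants hidden in $O(\varepsilon)$ do not depend on $\varepsilon$. For every channel,

$$\nabla_{V_j}\tilde{\mathcal L}+\mu V_j=O(\varepsilon),\qquad\partial_{\gamma_j}\tilde{\mathcal L}+\mu\gamma_j+\beta(\gamma_j-\xi_j)=O(\varepsilon).\tag{7}$$

The first relation and (5) give $\mu\|V_j\|\le G|\gamma_j|+O(\varepsilon)$. Using (5) again, with $G^2\le\beta\mu$, the second gives

$$|\mu\gamma_j+\beta(\gamma_j-\xi_j)|\le\beta|\gamma_j|+O(\varepsilon).\tag{8}$$

If $\xi_j=0$, then (8) yields $\gamma_j=O(\varepsilon)$. If $\xi_j\ne0$, criticality in $\xi_j$ gives

$$\beta(\gamma_j-\xi_j)=\lambda\operatorname{sign}\xi_j+O(\varepsilon).\tag{9}$$

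So $\gamma_j$ has the sign of $\xi_j$, and $|\gamma_j|=|\xi_j|+\lambda/\beta+O(\varepsilon)$. Now (8) reads $\mu|\gamma_j|+\lambda\le\beta|\xi_j|+\lambda+O(\varepsilon)$. Hence $\beta|\xi_j|\ge\mu\lambda/\beta-O(\varepsilon)$. This proves (a) for small $\varepsilon$.

For (b), let $\pi_j=\langle\nabla_{U_j}\Lambda,U_j\rangle$. Multiply the relations in (7) by $V_j$ and $\gamma_j$, respectively, and use (9). For active $j$ we obtain

$$\pi_j=-\mu\|V_j\|^2+O(\varepsilon)=-\mu\gamma_j^2-\lambda|\gamma_j|+O(\varepsilon).\tag{10}$$

In particular, $U_j\ne0$ and $\|U_j\|^2=\gamma_j^4+\lambda|\gamma_j|^3/\mu+O(\varepsilon)$.

Let $S$ be a set of $k$ active channels with $|\gamma_j|\le\tau(\lambda)$. For $j\in S$ we have $16K|\gamma_j|^3\le\lambda$ and $16K\gamma_j^2\le64KB/k\le\mu$. Therefore

$$4K\|U_j\|^2\le\tfrac12\lambda|\gamma_j|+O(\varepsilon).\tag{11}$$

By Definition 1, there is a unit vector $c\in\mathbb R^S$ such that $u=(c_jU_j)_{j\in S}$ satisfies $\nabla^2_U\Lambda[u,u]\le K\sum_Sc_j^2\|U_j\|^2$. Let $d$ have components $c_j(\gamma_j,V_j,\gamma_j)$ in $(\gamma_j,V_j,\xi_j)$ for $j\in S$, and zero elsewhere. Along $Z+sd$, the difference $\gamma-\xi$ is constant, and $U_j$ becomes $(1+sc_j)^2U_j$. By (10), (11), and (a),

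$$\begin{aligned}d^\top H(Z)d&=4\nabla_U^2\Lambda[u,u]+\sum_Sc_j^2\big(2\pi_j+\mu\gamma_j^2+\mu\|V_j\|^2\big)\\&\le\sum_Sc_j^2\big(-\tfrac12\lambda|\gamma_j|+O(\varepsilon)\big)\le-\frac{\lambda^2}{8\beta}.\end{aligned}$$

Since $\|d\|^2\le8B$, part (b) follows. ∎

We now turn to the dynamics. Write

$$\eta=1/\alpha,\qquad\delta=\eta^{7/4},\qquad T=\lceil\lambda_+/\delta\rceil,\qquad\Phi_t=F_{\lambda_t}(Z^t).$$

Let $T'$ be the first time that $\Phi_t>2\mu B$, or $T$ if that is earlier. For $t\ge T'$, replace $e^t$ by independent copies of $e^0$. This changes no iterate up to time $T'$, and it makes the bounds of Assumption 1(c) valid at all times.

Steps 2 and 3 read

$$\theta^{t+1}=\theta^t-D\big(\nabla_\theta f(Z^t)+e^t\big),$$

where $D$ is diagonal with entries $\eta$ or $1/(\alpha+\beta)$. Thus $\frac\eta2I\preceq D\preceq\eta I$ and $D=\eta I+O(\eta^2)$. For $t<T'$, define

$$\Gamma_t^2=\|\nabla_\theta f(Z^t)\|^2+\alpha^2\|\xi^{t+1}-\xi^t\|^2,\qquad Y_t=-\langle\nabla_\theta f(Z^t),De^t\rangle,$$

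and set both to zero afterwards. The $Y_t$ are martingale differences of size $O(\eta)$.

**Lemma 3 (Decrease and relative error).** *For $t<T'$ we have $\|Z^{t+1}-Z^t\|=O(\eta)$, $\theta^{t+1}\in\Omega$, and*

$$\Phi_{t+1}\le\Phi_t-\frac\eta2\Gamma_t^2+\delta\|\xi^t\|_1+Y_t+O(\eta^2),\tag{12}$$

$$\operatorname{dist}\big(0,\partial F_{\lambda_{t+1}}(Z^{t+1})\big)\le\Gamma_t+O(\eta).\tag{13}$$

*Moreover, $\mathbb E\sum_t\eta\Gamma_t^2=O(1)$.*

*Proof.* By (6), $\nabla_\theta f(Z^t)=O(1)$. So $\theta$ moves by $O(\eta)$ and remains in the convex set $\Omega$. Also,

$$|\xi_j^{t+1}-\xi_j^t|\le\eta\big(\beta|\gamma_j^{t+1}-\xi_j^t|+\lambda_t\big)=O(\eta).$$

Taylor's theorem gives

$$f(\theta^{t+1},\xi^t)\le f(Z^t)-\frac\eta2\|\nabla_\theta f(Z^t)\|^2+Y_t+O(\eta^2).$$

The point $\xi^{t+1}$ minimizes $F_{\lambda_t}(\theta^{t+1},\xi)+\frac\alpha2\|\xi-\xi^t\|^2$. Hence Step 4 lowers $F_{\lambda_t}$ by at least $\frac\alpha2\|\xi^{t+1}-\xi^t\|^2$. Passing to $\lambda_{t+1}$ adds $\delta\|\xi^{t+1}\|_1=\delta\|\xi^t\|_1+O(\eta^2)$. This proves (12).

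The same minimization shows that $-\alpha(\xi^{t+1}-\xi^t)\in\partial_\xi F_{\lambda_t}(Z^{t+1})$. Passing to $\lambda_{t+1}$ shifts this subgradient by at most $\delta\sqrt m$, and $\nabla_\theta f(Z^{t+1})=\nabla_\theta f(Z^t)+O(\eta)$. This proves (13).

Finally, sum (12) over $t<T'$ and take expectations. The last claim follows from $\Phi_{T'}\ge0$, $\Phi_0\le\mu B$, $\delta T=O(1)$, and $\eta^2T=O(\eta^{1/4})$. ∎

Consider a time $t<T'$ with $\lambda_t\ge\lambda_-$. Call it *good* if $Z^t$ is $\varepsilon$-critical for $\lambda_t$ and all eigenvalues of $H(Z^t)$ exceed $-\kappa$. Otherwise call it *bad*.

**Lemma 4 (Bad times are rare).** *The expected number of bad times is $O(\eta^{-5/3}\log^2\alpha)$.*

*Proof.* If $t$ is bad and $Z^t$ is not $\varepsilon$-critical, then $t\ge1$, and (13) gives $\Gamma_{t-1}\ge\varepsilon/2$. By Lemma 3, the expected number of such times is $O(1/\eta)$.

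Call the other bad times *saddle times*, and condition on the history up to a saddle time $t$. Put

$$r=\eta^{1/3},\qquad N=\lceil2\log\alpha/(\eta\kappa)\rceil .$$

Let $\mathcal E$ be the event that $T'\ge t+N$ and $\|Z^s-Z^t\|\le r$ for all $t\le s\le t+N$.

*Step 1: linearization on $\mathcal E$.* By Lemma 2(a), the active coordinates of $\xi^t$ keep their signs during the window. The inactive ones remain zero by induction, because $\beta|\gamma_j^{s+1}|\le\lambda_t/2+\beta r\le\lambda_s$.

Let $X$ consist of $\theta$ and the active coordinates of $\xi$. With the inactive coordinates fixed at zero, set $\tilde f(X)=f(Z)+\lambda_t\langle\operatorname{sign}\xi^t,\xi\rangle$. An active coordinate is updated by

$$\xi_j^{s+1}-\xi_j^s=-\frac{\beta(\xi_j^s-\gamma_j^{s+1})+\lambda_s\operatorname{sign}\xi_j^t}{\alpha+\beta}.$$

Therefore, for $t\le s<t+N$,

$$X^{s+1}-X^s=-\eta\big(\nabla\tilde f(X^s)+(e^s,0)\big)+O(\eta^2+\eta\delta N).$$

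We have $\eta+\delta N\le r^2$ and $\nabla\tilde f(X^s)=\nabla\tilde f(X^t)+H(Z^t)(X^s-X^t)+O(r^2)$.

Let $v=(v_\theta,v_\xi)$ be a unit eigenvector of $H(Z^t)$ with eigenvalue $-h$, where $\kappa\le h=O(1)$. The $\xi$-rows of the eigenvalue equation give $(\beta+h)v_{\xi_j}=\beta v_{\gamma_j}$. Hence $\|v_\theta\|^2\ge1/2$. With $\rho=1+\eta h$ and $y_i=\langle v,X^{t+i}-X^t\rangle$, we obtain

$$y_{i+1}=\rho y_i-\eta\langle v,\nabla\tilde f(X^t)\rangle-\eta\langle v_\theta,e^{t+i}\rangle+O(\eta r^2).$$

Divide by $\rho^{i+1}$ and sum, using $\eta\sum_i\rho^{-i-1}\le1/\kappa$. This gives

$$\rho^{-N}y_N=-c-S+O(r^2),\qquad S=\eta\sum_{i<N}\rho^{-i-1}\langle v_\theta,e^{t+i}\rangle,$$

where $c$ is determined at time $t$. Since $\rho^N\ge\alpha$ and $|y_N|\le r$, we conclude that

$$|S+c|=O(\eta^{2/3})\quad\text{on }\mathcal E.\tag{14}$$

*Step 2: the probability of $\mathcal E$.* The sum $S$ is defined on the whole probability space and has mean zero. Put

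$$w=\eta^2\sum_{i<N}\rho^{-2i-2}=\eta^2\,\frac{1-\rho^{-2N}}{\rho^2-1}\ge\frac\eta{6h}.$$

Assumption 1(c) gives $\mathbb E_tS^2\ge w/(2M^2)$, and Azuma's inequality gives $\mathbb E_tS^4\le16w^2M^4$. Thus

$$\mathbb E_t(S+c)^4\le8(\mathbb E_tS^4+c^4)\le512M^8\big(\mathbb E_t(S+c)^2\big)^2.$$

By Paley–Zygmund, $(S+c)^2\ge\eta/(24hM^2)$ with probability at least $q=1/(2048M^8)$. For large $\alpha$, this is incompatible with (14). Hence $\mathbb P_t(\mathcal E)\le1-q$.

*Step 3: counting.* By Kolmogorov's inequality, the partial sums of $De^s$ over the window all have norm at most $r/2$, except with probability

$$4N\eta^2M^2/r^2=O(\eta^{1/3}\log\alpha)\le q/2 .$$

So, with probability at least $q/2$, these sums are small and $\mathcal E$ fails. In that case, either $T'<t+N$, or the iterates travel farther than $r$ by time $T'$. The latter forces $\sum_{s=t}^{t+N-1}\eta\Gamma_s\ge r/2$. Using Cauchy–Schwarz, in both cases

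$$R_t:=\mathbf 1\{T'<t+N\}+\sum_{s=t}^{t+N-1}\eta\Gamma_s^2\ge\frac{r^2}{4\eta N}.$$

Consequently, $\mathbb E_tR_t\ge qr^2/(8\eta N)$.

Let $t_1$ be the first saddle time, and let $t_{i+1}$ be the first saddle time at or after $t_i+N$. These are stopping times with disjoint windows, and only the last can satisfy $T'<t_i+N$. Thus $\sum_iR_{t_i}\le1+\sum_s\eta\Gamma_s^2$, which has expectation $O(1)$. The expected number of windows is therefore $O(\eta N/r^2)$. The windows cover all saddle times, so the expected number of saddle times is $O(\eta N^2/r^2)=O(\eta^{-5/3}\log^2\alpha)$. ∎

*Proof of Theorem 1.* By Lemma 4, $\delta\,\mathbb E\#\{\text{bad times}\}=O(\eta^{1/12}\log^2\alpha)$. Also, $\sum_t\mathbb EY_t^2=O(\eta^{1/4})$. By the inequalities of Markov and Kolmogorov, with probability at least $1-p$,

$$\delta\,\#\{\text{bad times}\}\le\eta^{1/24},\qquad\max_t\Big|\sum_{s<t}Y_s\Big|\le\eta^{1/24}.\tag{15}$$

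We work on this event.

Let $t$ be good and $\tau=\tau(\lambda_t)$. By Lemma 2(b), fewer than $k$ active channels have $|\gamma_j^t|\le\tau$. We also have $\|\gamma^t\|^2\le4B$, $|\xi_j^t|\le|\gamma_j^t|$, and $k\tau^2\le4B$. Hence

$$\|\xi^t\|_0\le k-1+\frac{4B}{\tau^2},\qquad\|\xi^t\|_1\le k\tau+\frac{4B}\tau\le\frac{8B}\tau.\tag{16}$$

Since $\tau(\cdot)$ is nondecreasing,

$$\sum_{t\text{ good}}\delta\|\xi^t\|_1\le\int_0^{\lambda_+}\frac{8B}{\tau(\lambda)}\,d\lambda=(192+32)KB\tau_*^2\le1792\Delta .$$

The times $t<T'$ with $\lambda_t<\lambda_-$ contribute at most $(\lambda_-+\delta)L_1\le\Delta+O(\delta)$ to $\sum_t\delta\|\xi^t\|_1$. The bad times contribute $O(\eta^{1/24})$. Summing (12) and using (15), we obtain

$$\Phi_t\le\Phi_s+1793\Delta+O(\eta^{1/24})\le\Phi_s+2000\Delta\qquad(s\le t\le T').\tag{17}$$

We have $\Phi_0=J(\theta^0)\le\mu B$ and $2000\Delta\le\mu B$. So $\Phi_{T'}\le2\mu B$, and therefore $T'=T$.

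At least $\lambda_*/(4\delta)-1$ times $t<T$ satisfy $\lambda_t\ge\lambda_*$. By (15), one of them is good, and there (16) gives $\|\xi^t\|_0\le2k-1\le n$. Hence $T_n<T\le\alpha^2$. Lemma 1 and (17) give (3). ∎

*Proof of Theorem 2.* The derivative $\partial_{\gamma_j}\tilde{\mathcal L}$ vanishes when $V_j=0$, and $\nabla_{V_j}\tilde{\mathcal L}$ vanishes when $\gamma_j=0$. So (5) holds with $G=M$. Lemmas 1, 2(a), 3, and 4 use (2) and Assumption 1(b) only through (5). They remain valid if we redefine

$$\Delta=\frac{KB^{3/2}}{\sqrt n},\qquad\tau_*=\sqrt{4B/n},\qquad\lambda_*=K\tau_*^2,\qquad\tau(\lambda)=\min\{\sqrt{\lambda/K},\tau_*\},$$

and keep the formulas for $\lambda_\pm$ and $\kappa$.

We claim that Lemma 2(b) now holds with $k=1$. Let $j$ be active with $K\gamma_j^2\le\lambda$, and put $\zeta^2=\gamma_j^2+\|V_j\|^2$. By (5) and (7), $\zeta\le(1+M/\mu)|\gamma_j|+O(\varepsilon)$. Let $\omega(s)$ be the loss with $(\gamma_j,V_j)$ multiplied by $s$. Since $\omega'(0)=0$ and $|\omega'''|\le M\zeta^3$ on $[0,1]$, we have $\omega''(1)\le\omega'(1)+M\zeta^3/2$. By (7) and (9), $\omega'(1)+\mu\zeta^2=-\lambda|\gamma_j|+O(\varepsilon)$. Hence the direction $d$ with components $(\gamma_j,V_j,\gamma_j)$ satisfies

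$$d^\top H(Z)d=\omega''(1)+\mu\zeta^2\le\tfrac12K|\gamma_j|^3-\lambda|\gamma_j|+O(\varepsilon)\le-\frac{\lambda^2}{8\beta}.$$

This proves the claim.

At good times we now have $\|\xi^t\|_0\le4B/\tau^2$ and $\|\xi^t\|_1\le4B/\tau$. Moreover, $\int_0^{\lambda_+}4B/\tau(\lambda)\,d\lambda=18\Delta$. So (17) holds with $20\Delta$ in place of $2000\Delta$. Since $20\Delta\le\mu B$ and $4B/\tau_*^2=n$, the rest of the proof is unchanged. ∎

*Proof of Corollary 1.* If $n\ge m$, then $T_n=0$ and there is nothing to prove. Let $\sigma=\sigma_c$ with $c\ge1$, let $\theta\in\Omega$, and fix a mini-batch. Constants $C$ depend only on $B,Q,\epsilon_0$. Put $u_l=\sum_{j\in\mathcal C_l}\|U_j\|$, so that $\sum_lu_l\le4B$. Write block $l$ as $x\mapsto A_lx+\sum_jU_j*\phi_j(x)$.

Convolution with a filter $w$ has norm at most $\sqrt Q\|w\|$. In the sup norm, the mean is a linear form of norm one, and the variance is a quadratic form with an absolute bound. Hence $\|\mathcal N(z)\|\le2\|z\|/\sqrt{\epsilon_0}$. For the same reason, the first three derivatives of $\mathcal N$ are bounded on bounded sets, uniformly in the number of samples and pixels.

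Since $|\sigma(u)|\le1+|u|$, we get $1+\|x_l\|\le(1+Cu_l)(1+\|x_{l-1}\|)$. So all feature maps lie in a ball of radius $C$, and the same holds for ReLU.

We have $|\sigma_c'|\le1$ and $|\sigma_c''|\le c$. On this ball, block $l$ therefore has first derivative at most $1+Cu_l$ and second derivative at most $Ccu_l$. By the chain rule, any run of consecutive blocks has first derivative at most $e^{4CB}$ and second derivative at most $Cc\,e^{8CB}\sum_lu_l$. The output of a block is affine in each of its $U_j$, with slope at most $C$. The first three derivatives of cross-entropy have absolute bounds. We may thus take $G=C$ and $K=Cc\ge K_1$.

As a function of $(x,\theta)$, each block has partial derivatives of orders one to three bounded by $Cmc^2$. So the $i$-th $\theta$-derivative of $x_l$ is at most $1+Cu_l$ times that of $x_{l-1}$, plus a polynomial in $m$, $c$, and the lower derivatives of $x_{l-1}$. Since $L\le m$, induction on $i\le3$ bounds these derivatives polynomially in $m$ and $c$. The added noise has covariance $\varsigma^2I/\dim\theta$. Averaging over mini-batches, Assumption 1 holds with polynomial $M$.

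Theorem 1 with $c=1$ gives (a). For (b), note that $|\sigma_c-\mathrm{ReLU}|\le1/c$. The distances $d_l$ between the feature maps of the two networks obey $d_l\le(1+Cu_l)d_{l-1}+Cu_l/c$. So the two losses differ by at most $C/c$ on $\Omega$. For $c=\sqrt n$ and large $n$, the smoothed objective at $\theta^0$ is at most $\mu B$, and $n\ge2000KB/\mu$. Theorem 1 bounds the ReLU excess by $2C/c+2000CcB^2/n$, which proves (b). ∎

*Proof of Theorem 3.* Let $s_k^2\le1$ be the supremum, over $w_1,\dots,w_k$, of the least eigenvalue of the Gram matrix of $\phi(w_1),\dots,\phi(w_k)$. Since $\nabla_U^2\Lambda$ is the Gram matrix of the features, $K_k\le s_k^2$. We show by counting, in the manner of [13,17], that

$$s_k/\sqrt k\le C\big(\log(k+1)/k\big)^a.\tag{18}$$

Put $u=s_k/(10\sqrt k)$. We may assume that $k$ is large and $u>k^{-a}$. Choose $w_1,\dots,w_k$ whose least Gram eigenvalue is at least $s_k^2/4$.

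By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. A greedy choice thus gives at least $e^{k/8}$ sign vectors $\chi$ at mutual distance at least $k/4$. The networks $k^{-1}\sum_j\chi_j\phi(w_j)$ belong to $\mathcal H$ and are at least $5u$ apart.

Approximate each feature within $u/(2R)$ and each coefficient within $u/(2n')$. This covers $\mathcal H_{n'}(R)$ by at most $(3ARn'/u)^{(d+1)n'}$ balls of radius $u$. For $n'=\lfloor ck/\log k\rfloor$ with $c$ a small constant, this number is less than $e^{k/8}$. If $E_{n'}(R)<u$, two of our networks would lie within $2u$ of the same center, which is impossible. Hence $u\le E_{n'}(R)$, and (18) follows.

The case $m\le n$ is trivial. Otherwise, $J(\theta^0)\le\mu$, so we take $B=1$. On $\Omega$, the residual has norm at most $5$, so we take $G=5$. The derivatives of the loss are polynomially bounded in $m$. By (18), $K=\mu n/2000$ is at least $K_{\lceil n/2\rceil}$ when $C_1$ is large. Theorem 1 now gives

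$$\tfrac12\|\hat h-h\|^2+\mu\sum_j|\hat U_j|\le J(\hat\theta^{T_n})\le2\mu,$$

which proves both claims. ∎

*Proof of Theorem 4.* The objective splits as $J=J_I+J_{I'}$, and the two groups evolve independently. The convex function $\psi(u)=\ell(u-7/4)+\mu|u|$ has minimum $\psi(1)=17/20$. It satisfies $\psi(u)\ge\psi(1/2)>\psi(1)+1/20$ for $u\le1/2$. Also, $J(\bar\theta)=2\psi(1)+1/(2m_0)$.

Since $\gamma_j^2+V_j^2\ge2|U_j|$, we have $J_I\ge\psi(\sum_IU_j)$. Suppose that at most $n$ channels of $I'$ are nonzero, where $n\ge1$, and put $u=\sum_{I'}U_j$. Separating the cases $u\le1/2$ and $u>1/2$ gives

$$J_{I'}\ge\psi(u)+\frac{u^2}{2n}\ge\psi(1)+\frac1{20n}.\tag{19}$$

Part (a) follows. For (b), put $s=2m_0^{-3/2}$ and $n=m_0/(50\beta)$.

*Case $\lambda\ge\beta s$.* For $j\in I$, we claim that the box $|\xi_j|\le s$, $|\gamma_j|\le2s$, $|V_j|\le2s/\mu$ is invariant when $\alpha\ge\mu$. Indeed, since $|\ell'|\le1$ and $\beta\ge2/\mu$, the next iterate satisfies

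$$|V_j^+|\le\Big(1-\frac\mu\alpha\Big)\frac{2s}\mu+\frac{2s}\alpha=\frac{2s}\mu,\qquad|\gamma_j^+|\le\frac{2\alpha s+\beta s+2s/\mu}{\alpha+\beta}\le2s,$$

$$|\xi_j^+|\le\frac{\max\{\alpha s+2\beta s-\lambda,0\}}{\alpha+\beta}\le s.$$

The initial point lies in the box, so $|U_j|\le27/m_0^3$ at all times. Any $n$ of these channels sum to at most $1/2$. Thus $\|\xi^t\|_0\le n$ implies

$$J(\hat\theta^t)\ge2\psi(1)+\tfrac1{20}\ge J(\bar\theta)+\tfrac1{40}.$$

*Case $\lambda<\beta s$.* For $\theta^0$ near $\bar\theta$, the $I'$ part of $F_\lambda$ is initially at most $\psi(1)+(2\beta+1)/m_0\le2\mu B$. On this sublevel set, (6) holds for the $I'$ variables. For large $\alpha$, independently of $\lambda$, their exact gradient step therefore stays in $\Omega$ and does not increase this part, by Taylor's theorem. The $\xi$-step does not increase it either.

By induction and Lemma 1, applied to the group $I'$, we get $J_{I'}(\hat\theta^t)\le\psi(1)+(2\beta+1)/m_0$ for all $t$. Since $1/(20n)=2.5\beta/m_0$ exceeds $(2\beta+1)/m_0$, inequality (19) shows that no iterate has $\|\xi^t\|_0\le n$. ∎
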